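# A SHORT PROOF OF THE GLIVENKO–CANTELLI THEOREM FOR CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Eddy and Hartigan showed that, for independent observations from a distribution $P$ in $R^k$, the strong law holds uniformly over measurable convex sets exactly when $P$ is a countable mixture of distributions on flats, none of which charges the relative boundary of a convex subset of its own flat. This note gives a short elementary proof, using neither the Blaschke selection theorem nor a lemma on sampling from mixtures.

*Key words and phrases.* Empirical distribution, convex sets, uniform convergence, finite partitions, König's lemma.

## 1. Introduction.

When a convex region is fitted to a sample, the strong law alone does not show that the fraction of observations in the region is close to its probability. For this one wants the empirical distribution $P_n$ to approach $P$ uniformly over convex sets.

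On the line, the Glivenko–Cantelli theorem gives this for every $P$. In $R^k$, Ranga Rao (1962) obtained it when convex boundaries are null for the nonatomic part of $P$. Eddy and Hartigan (1977) found the exact condition: $P$ must split into countably many components, each living on a flat and charging no relative boundary of a convex set in that flat. Area measure on the surface of a cube meets the condition, and area measure on the curved surface of a cylinder does not. The problem is also treated by Elker, Pollard and Stute (1979).

The proof of Eddy and Hartigan rests on a lemma that uniform convergence holds for a mixture if and only if it holds for every component. The harder half of that lemma uses a coupling, Chebyshev's inequality along random subsequences, and Fubini's theorem. On each flat they then truncate to a ball, apply the Blaschke selection theorem, and pass from Hausdorff distance to probability, with a separate case for sets of lower dimension.

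Two observations remove all of these steps. For sufficiency, the flats are included among the sets generating a sequence of finite partitions. König's lemma and a separating hyperplane then handle every flat and every convex set, bounded or not, in one argument. For necessity, it is enough to find one cube in which the offending boundary holds more than half of the mass. The other components are then too light to conceal the failure, so they need not be studied. The only probabilistic tool is the strong law for the frequency of a fixed set.

## 2. Uniform convergence over convex sets.

Let $X_1, X_2, \cdots$ be independent with Borel distribution $P$ on $R^k$, and let $P_n(A)$ be the fraction of $X_1, \cdots, X_n$ lying in $A$. Set
$$D_n = \sup_C |P_n(C) - P(C)|,$$
where $C$ ranges over the measurable convex sets. The proof is the same whether "measurable" refers to the Borel sets or to their $P$-completion.

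A *flat* is a translate of a linear subspace. For a convex subset $C$ of a flat $F$, let $\partial_F C$ be the boundary of $C$ in the topology of $F$. The *relative boundary* $\partial_r C$ is its boundary in the flat that it spans, so $\partial_r C \subset \partial_F C$. Three standard facts will be used (Rockafellar, 1970, Sections 11, 6 and 19).

(a) If $C$ is nonempty and $z \in F - C$, there is a unit vector $u$ parallel to $F$ with $\langle u, c - z\rangle \le 0$ for all $c \in C$.

(b) $C$ and its closure have the same boundary in $F$.

(c) If $C$ is the convex hull of a finite set, $\partial_F C$ is covered by finitely many flats properly contained in $F$.

Call $P$ *admissible* if it is a countable mixture $\sum \alpha_i P^i$, where $P^i$ is carried by a flat $F_i$ and $P^i(\partial_r C) = 0$ for every convex $C \subset F_i$. In that case
$$P^i(\partial_{F_i} C) = 0 \quad \text{for every convex } C \subset F_i. \tag{1}$$
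Indeed, if $C$ spans $F_i$ the two boundaries agree. Any other nonempty $C$ has its closure in a hyperplane of $F_i$, and that hyperplane is the relative boundary of a half-space of $F_i$.

A set $C$ *cuts* a cell of a partition if the cell meets both $C$ and its complement.

**LEMMA.** *Let $P$ be admissible. List the flats $F_i$ and the open balls with rational centres and radii in a single sequence, and let $\pi_m$ be the finite partition of $R^k$ generated by the first $m$ sets. Let $B_m(C)$ be the union of the cells of $\pi_m$ cut by $C$. Then*
$$\beta_m = \max_{C \text{ convex}} P(B_m(C)) \to 0 .$$

(The maximum exists because $\pi_m$ has only finitely many unions of cells. No measurability of $C$ is needed.)

**PROOF.** Write $Q_m(x)$ for the cell of $\pi_m$ containing $x$. Its diameter tends to zero, and if $x \in F_i$ then $Q_m(x) \subset F_i$ for all large $m$.

Since $B_{m+1}(C) \subset B_m(C)$, the numbers $\beta_m$ decrease to a limit $\beta$. For each $m$, the sets $B_m(C)$ with $C$ convex and $P(B_m(C)) \ge \beta$ form a finite nonempty family. Each member of the $(m+1)$th family lies in a member of the $m$th, which we take as its parent. König's lemma (at each level, choose a child with infinitely many descendants) gives convex sets $C_m$ with
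$$B_1(C_1) \supset B_2(C_2) \supset \cdots, \qquad P(B_m(C_m)) \ge \beta .$$
The intersection $S$ of this chain has $P(S) \ge \beta$, and $C_m$ cuts $Q_m(x)$ for every $x \in S$ and every $m$. It remains to show that $P^i(S) = 0$ for each $i$.

Put $F = F_i$, and fix $x \in S \cap F$. For large $m$, the cell $Q_m(x)$ lies in $F$ and contains both a point of $C_m$ and a point $z_m \notin C_m$. By (a), there is a unit vector $u_m$ parallel to $F$ such that
$$\langle u_m, c - z_m \rangle \le 0 \quad \text{for all } c \in C_m \cap F .$$
Let $u$ be a subsequential limit of the $u_m$. Given any $y \in S \cap F$, choose $c_m \in Q_m(y) \cap C_m$. Then $c_m \in F$ for large $m$, while $c_m \to y$ and $z_m \to x$. Hence
$$\langle u, y - x \rangle \le 0 \quad \text{for all } y \in S \cap F .$$
So the convex hull $K$ of $S \cap F$ contains $x$ but no point $x + tu$ with $t > 0$, and therefore $x \in \partial_F K$. Thus $S \cap F \subset \partial_F K$, and $P^i(S) = 0$ by (1). ∎

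**THEOREM** (Eddy and Hartigan). *$D_n \to 0$ with probability 1 if and only if $P$ is admissible. More precisely:*

(i) *If $P$ is admissible, there are random variables $U_n \ge D_n$ with $U_n \to 0$ almost surely.*

(ii) *If $P$ is not admissible, there is a constant $\gamma > 0$ such that $\liminf D_n \ge \gamma$ outside an event of probability zero.*

(The supremum $D_n$ is not assumed to be measurable. Part (i) supplies the measurable majorant that Eddy and Hartigan require in their definition of convergence.)

**PROOF.** First let $P$ be admissible, and take the partitions of the lemma. For a measurable convex set $C$, let $I$ be the union of the cells of $\pi_m$ contained in $C$, and let $J = I \cup B_m(C)$. Then $I \subset C \subset J$ and $P(J - I) \le \beta_m$, so
$$P_n(I) - P(I) - \beta_m \le P_n(C) - P(C) \le P_n(J) - P(J) + \beta_m .$$
Both $I$ and $J$ are unions of cells, and $m$ is arbitrary. Hence
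$$D_n \le U_n = \inf_m \Big\{ \beta_m + \sum_{Q \in \pi_m} |P_n(Q) - P(Q)| \Big\} .$$
By the strong law, almost surely $\limsup U_n \le \beta_m$ for every $m$. The lemma now gives (i).

For (ii), call a Borel subset $A$ of a flat $F$ *pure in $F$* if $P(A) > 0$ and $P(A \cap G) = 0$ for every flat $G$ properly contained in $F$. Every Borel set $E$ of positive probability contains a pure set, namely $E \cap F$ for a flat $F$ of least dimension with $P(E \cap F) > 0$. Take a maximal disjoint family of pure sets $A_i$. It is countable, since its members have positive probability, and by maximality its union has probability 1. Thus
$$P = \sum P(A_i)\, P(\,\cdot \mid A_i) .$$
If $P$ is not admissible, one of these components charges the relative boundary of a convex set in its flat. So there are a set $A$, pure in a flat $F$, and a convex set $C \subset F$ for which $T = A \cap \partial_F C$ has positive probability. By (b), we may take $C$ closed.

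By outer regularity, there is an open set $O \supset T$ in $R^k$ with $P(O - T) < P(T)$. Write $O$ as a countable disjoint union of half-open cubes. At least one of these cubes, say $W$, must satisfy
$$\gamma = P(W \cap T) - P(W - T) > 0 .$$

Let $K_n$ be the convex hull of those of $X_1, \cdots, X_n$ that fall in $W \cap T$. Then $K_n \subset W \cap C$. A point of $T$ is not interior to $C$ in $F$, so it is not interior to $K_n$ in $F$. Hence $K_n \cap T \subset A \cap \partial_F K_n$, which has probability zero by (c) and the purity of $A$. Therefore
$$P(K_n) \le P(W - T), \qquad P_n(K_n) \ge P_n(W \cap T) .$$
The strong law for the single set $W \cap T$ gives, almost surely,
$$D_n \ge P_n(W \cap T) - P(W - T) \to \gamma .$$
This proves (ii). ∎

## 3. Acknowledgment.

The theorem, the decomposition over flats, and the use of the sample's convex hull to defeat uniformity are due to Eddy and Hartigan (1977). The bound in (i) is the usual bracketing argument. Control of uniform convergence through the cut cells of a finite partition goes back to Gaenssler and Stute (1976), Stute (1976) and Topsøe (1977). Adams and Nobel (2012) and van Handel (2013) also take limits of unions of cut cells, and insert prescribed sets into their partitions.

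The closest precedent for the set $S$ is the reduction by Topsøe (1967) of uniformity under weak convergence to intersections of shrinking boundary strips; see Plichko (2012, Lemma 2.1). What this note contributes is the direct treatment of $S$ on all flats at once, and the use of the cube $W$ in place of the converse mixture lemma.

The papers of Elker, Pollard and Stute, of Gaenssler and Stute, of Stute, and of Topsøe are cited from memory or through later accounts. The step-by-step comparison in Section 1 is therefore made only with the proof of Eddy and Hartigan. No result from any of these papers is used in Section 2.
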